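# The Complexity of Optimal Encouragement Rules That Target on the Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encouragement rule can make eligibility for a subsidy depend on the price an individual faces. I ask how many price cutoffs the optimal rule needs when demand slopes downward and the marginal treatment effect (MTE) changes sign at most $k$ times. The worst-case number $N(k)$ is always either $k$ or infinity. I determine which for every scheme, deterministic or random, whose subsidy and net price are both nondecreasing in the price. Among deterministic schemes, only price caps guarantee a simple optimal rule under a U-shaped MTE. Under overlap, and without smoothness conditions, the minimax regret relative to the best eligibility rule is of order $\min\{\sqrt{(N(k)+1)/n},\,n^{-1/3}\}$. If subsidy outlays are deducted from welfare, it is of order $n^{-1/3}$ for every scheme.

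## 1. Introduction

When individuals select into treatment, a policymaker can often change the price of treatment but not the choice itself. Liu (2022) studies such encouragement rules. In that paper's application, a tuition subsidy is fixed in advance, and eligibility may depend on the tuition fee, which is also the instrument. The MTE may be non-monotone, as in the U-shaped estimates of Brinch, Mogstad, and Wiswall (2017). Eligibility is chosen from a class of finite Vapnik–Chervonenkis (VC) dimension, and regret is measured within that class.

This paper asks whether such a class can be relied on to contain the optimal rule. There is reason to expect so. The price is independent of potential outcomes and matters only by determining who is at the margin. If the MTE changes sign twice, two price cutoffs would seem to be enough.

The first main result shows that this reasoning is either exactly right or fails without bound. Subsidy schemes fall into three types.

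- For price caps and their random analogues, $k$ sign changes call for at most $k$ cutoffs.
- For flat and proportional subsidies, among others, one sign change calls for at most one cutoff, but a quadratic MTE can call for arbitrarily many.
- For the remaining schemes, such as a coin flip between two vouchers, a linear MTE can already call for arbitrarily many.

The second main result is that this classification determines the minimax regret. Where the number of cutoffs is unbounded, every class of VC dimension $V$ loses welfare of order at least $1/V$ in the worst case. No statistical rule then improves on $n^{-1/3}$, even if the MTE is known. In all cases, empirical welfare maximization (EWM) with a matching estimator attains the minimax rate.

**Related Literature:** The paper relates to three strands of work.

First, Liu (2022) and Chen and Xie (2022) apply the MTE framework of Heckman and Vytlacil (2005) to subsidies. Chen and Xie characterize optimal subsidy levels, with sufficient conditions under a monotone MTE, but do not target on the initial value of the manipulated instrument. Interventions that depend on the natural value of a variable appear in Haneuse and Rotnitzky (2013) and, for infinitesimal changes of an endogenous treatment, in Lin and Syrgkanis (2026). I am not aware of earlier results on the complexity of the optimal eligibility set.

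Second, Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain $\sqrt{V/n}$ regret within a class, and Mbakop and Tabord-Meehan (2021) trade this against approximation error. Here the order of the approximation error is derived from the selection model. The estimator is nearest-neighbor matching (Abadie and Imbens, 2006; Portier, Truquet, and Yamane, 2024). The cube-root rate is familiar from regression under bounded variation (Mammen and van de Geer, 1997).

Third, the finite bounds are instances of variation diminishing (Karlin and Rubin, 1956; Karlin, 1968; Athey, 2002). The special role of the exponential distribution in Example 2 goes back to Schoenberg (1951); see also Khare (2020). This theory, including its recent form for linear systems (Grussler and Sepulchre, 2020), determines when a kernel can add a sign change. The new point is that a subsidy kernel that can add one can add arbitrarily many, with enough welfare at stake to change the regret rate. General kernels do not behave this way: a kernel polynomial in its first argument has a finite bound whether or not it is totally positive.

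**Organization:** Section 2 gives the model and the classification. Section 3 treats regret. Section 4 adds covariates and budgets. Section 5 presents a closed-form illustration, and Section 6 concludes. Proofs are in the appendices.

## 2. Encouragement Rules That Target on the Price

### 2.1 Setup

The treatment is $D\in\{0,1\}$, the outcome is $Y=DY(1)+(1-D)Y(0)$, and the instrument is a price $Z\in[0,1]$ with distribution $P$. Covariates are held fixed until Section 4.

**Assumption 1** (Selection Model).

1. $D=D(Z)$, where $D(z)=1\{p(z)\ge U\}$ and $U\sim\mathrm{Unif}[0,1]$.
2. $(U,Y(0),Y(1))$ is independent of $Z$, and $Y(0),Y(1)\in[0,1]$.
3. The demand curve $p:[0,1]\to[0,1]$ is continuous and nonincreasing.
4. $P\ge c_P\,\mathrm{Leb}$ for some $c_P>0$, where Leb is Lebesgue measure.

Write $\tau(u)=E[Y(1)-Y(0)\mid U=u]$ for the MTE. Then
$$m(z)\equiv E[Y\mid Z=z]=E[Y(0)]+\int_0^{p(z)}\tau(u)\,du$$
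is continuous and has total variation at most one.

A *scheme* lowers an eligible individual's price from $z$ to $\alpha(z)=\alpha(z,\xi)$. Here $\xi$ is a possibly degenerate lottery with known distribution, independent of everything else.

**Assumption 2** (Scheme). For each $\xi$, $\alpha(0)=0$, and both the net price $\alpha(z)$ and the subsidy $z-\alpha(z)$ are nondecreasing in $z$. Moreover, $\Pr(\alpha(1)<1)>0$.

In particular, the net price and the subsidy are 1-Lipschitz in $z$.

An eligibility rule is a measurable map $\pi:[0,1]\to\{0,1\}$. Its welfare gain over the status quo is
$$W(\pi)=E[\pi(Z)\Delta(Z)],\qquad \Delta(z)=E[m(\alpha(z))]-m(z).$$
A rule is *optimal* if it maximizes $W$ over all rules. It has *at most $J$ cutoffs* if $[0,1]$ can be partitioned into at most $J+1$ intervals on which it is constant. Such rules form a class $\Pi_J$ of VC dimension $J+1$.

### 2.2 Representation via the Complier Kernel

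For $u\le p(0)$, let $v(u)=\max\{z:p(z)\ge u\}$ be the willingness to pay of type $u$. This type is induced into treatment exactly when $\alpha(z)\le v(u)<z$. Hence
$$\Delta(z)=\int_0^{p(0)}\tau(u)H(z,v(u))\,du,\qquad H(z,t)\equiv\Pr(\alpha(z)\le t<z).\tag{1}$$
The kernel $H$ depends only on the scheme.

Let $S(f)$ be the number of sign changes of $f$: the supremum of those $j$ for which there are points $t_0<\dots<t_j$ with $f(t_{i-1})f(t_i)<0$ for $i=1,\dots,j$. Since $\Delta$ is continuous and $P$ has full support, the smallest number of cutoffs of an optimal rule is $S(\Delta)$.

Fix $P$. Let $\mathcal M_k$ be the set of models that satisfy Assumption 1 and whose MTE has a version with $S(\tau)\le k$. The object of interest is
$$N(k)=\sup_{\mathcal M_k}S(\Delta).$$

### 2.3 Classification of Schemes

**Definition 1.** Consider the minors
$$H(z,t)H(z',t')-H(z,t')H(z',t),\qquad 0\le t<t'<z<z'\le1.\tag{2}$$
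A scheme is *cap-like* if all of them vanish. It is *ordered* if all are nonnegative and one is positive. It is *unordered* if one is negative.

Nonnegative minors mean that a higher initial price shifts the willingness to pay of compliers upward in the likelihood ratio order. Vanishing minors mean that a reduced price is always drawn from one fixed distribution, truncated at the initial price.

**Theorem 1.** *Under Assumptions 1 and 2, $N(k)$ is as follows.*

| Scheme | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| Cap-like | $0$ | $1$ | $k$ |
| Ordered | $0$ | $1$ | $\infty$ |
| Unordered | $0$ | $\infty$ | $\infty$ |

*The infinite entries arise by varying $p$ alone, with one fixed quadratic MTE for an ordered scheme and one fixed linear MTE for an unordered scheme.*

For intuition, consider what happens as $z$ rises. Under a cap, the set of compliers only gains members, so $\Delta$ accumulates the MTE. Under a flat subsidy, it gains members at one end and loses them at the other. With a U-shaped MTE, entrants and leavers can both have positive effects while the total effect is zero. A suitable demand curve balances the two flows over a range of prices, and small changes in demand then set the sign of $\Delta$ freely. The proof shows that a single nonzero minor is enough to construct such a balance.

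The following examples are verified in Appendix B.

**Example 1** (Deterministic Schemes). A deterministic scheme is cap-like if and only if $\alpha(z)=\min\{z,c\}$ for some $c$. The full waiver is the case $c=0$. Every other deterministic scheme is ordered, including the flat subsidy $(z-a)_+$ and the proportional subsidy $(1-a)z$ for $0<a<1$. The partial subsidy and the waiver in Liu's application are therefore of different types.

**Example 2** (Voucher Lotteries). Let $\alpha(z)=(z-A)_+$ for a random $A\ge0$, and put $\bar F(s)=\Pr(A\ge s)$ on $(0,1]$. The scheme is cap-like if $\bar F(s)=be^{-\beta s}$, ordered if $\bar F$ is any other log-concave function, and unordered otherwise. A coin flip between vouchers $0<a_1<a_2\le1$ is unordered.

For deterministic schemes, one can also say exactly which MTEs are responsible.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the scheme is deterministic and not a cap. Let $\tau$ be continuous with finitely many zeros. Suppose that either*

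1. *$S(\tau)\ge3$, or*
2. *$S(\tau)=2$, and $\int_0^1\tau$ is nonzero with the sign that $\tau$ takes in its two outer regions.*

*Then there is a demand curve for which no optimal rule has finitely many cutoffs. In all other cases, $S(\Delta)\le S(\tau)$ for every demand curve.*

Thus, for a U-shaped MTE that crosses zero twice, the sign of the average treatment effect decides between at most two cutoffs and no bound at all.

## 3. Applications to EWM and Minimax Regret

Define regret relative to the optimal rule by $R(\pi)=E[\Delta(Z)_+]-W(\pi)$. The next result measures the cost of restricting the policy class when $N(k)$ is infinite.

**Theorem 3.** *Under Assumptions 1 and 2, $\inf_{\pi\in\Pi_J}R(\pi)\le2/(J+1)$. If $N(k)=\infty$, there is $c>0$, depending only on the scheme and $c_P$, such that every class $\Pi$ of VC dimension at most $V\ge1$ satisfies*
$$\sup_{\mathcal M_k}\,\inf_{\pi\in\Pi}R(\pi)\ge c/V.$$

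Now suppose the policymaker observes a random sample $(Y_i,D_i,Z_i)$ of size $n\ge2$. The upper bounds require subsidized prices to be represented in the data.

**Assumption 3** (Overlap). There is $\rho<\infty$ such that $\Pr(\alpha(Z)\in A)\le\rho P(A)$ for all Borel sets $A$.

For a flat subsidy or a waiver, a mixture of the uniform distribution and an atom at zero qualifies. Every scheme admits a qualifying distribution. Let $P_0$ be uniform, let $P_{j+1}$ be the law of $\alpha(Z)$ under $P_j$, and take $P=\sum_{j\ge0}2^{-j-1}P_j$, which gives $\rho=2$.

I estimate welfare by matching. Let $s=\lfloor n/2\rfloor$ and give each observation an independent uniform tie-breaker $\zeta_i$. Order pairs $(z,\zeta)$ lexicographically and close the order into a cycle. For $i\le s$, simulate $\tilde Z_i=\alpha(Z_i,\xi_i)$. Let $j(i)\in\{s+1,\dots,2s\}$ index the first pair $(Z_j,\zeta_j)$ that follows $(\tilde Z_i,\zeta_i)$. Define
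$$\hat W(\pi)=\frac1s\sum_{i=1}^s\pi(Z_i)(Y_{j(i)}-Y_i),\qquad \hat\pi_\Pi\in\arg\max_{\pi\in\Pi}\hat W(\pi).$$

**Theorem 4.** *Under Assumptions 1–3, for any pointwise measurable class $\Pi$ of VC dimension at most $V\ge1$,*
$$E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi_\Pi)\Big]\le C\rho\sqrt{V/n},$$
*where $C$ is a universal constant.*

**Remark 1.** Unlike Theorem 2 of Liu (2022), this bound contains no nuisance estimation rate. The doubly robust argument in Appendix F of that paper does not cover the present case. It needs $E[\pi(Z)\{f(\alpha(Z))-f(Z)\}]=E[\pi(Z)g(Z)f(Z)]$ for a weight $g$ that does not depend on $\pi$. This fails when $\pi$ depends on the price: take a waiver, $\pi(z)=1\{z>1/2\}$, and $f=1-\pi$.

**Theorem 5.** *Under Assumptions 1–3, for all $k\ge0$ and $n\ge2$,*
$$\inf_{\hat\pi}\,\sup_{\mathcal M_k}E[R(\hat\pi)]\asymp\min\Big\{\sqrt{\frac{N(k)+1}{n}},\;n^{-1/3}\Big\}.$$
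*The infimum is over all possibly randomized statistical rules, and the constants depend only on the scheme, $c_P$, and $\rho$. The rate is attained by $\hat\pi_{\Pi_J}$ with $J=\min\{N(k),\lfloor n^{1/3}\rfloor\}$, which does not use knowledge of $P$. If $N(k)=\infty$, the lower bound holds even when $P$ and the polynomial MTE of Theorem 1 are known.*

The rate $n^{-1/3}$ is attainable with no restriction on the sign changes of the MTE. Under a flat subsidy, one known quadratic MTE is therefore as hard, in rate, as a completely unknown one.

## 4. Extensions

### 4.1 Covariates and Multiple Instruments

Let $X$ collect covariates and any instruments that are not manipulated. If Assumptions 1 and 2 hold conditionally on $X$, Theorems 1 and 2 apply at each value of $X$.

Suppose also that $X$ takes $T$ values and that Assumption 3 holds conditionally with a common $\rho$. After sorting on $(X,Z,\zeta)$, Theorem 4 holds for any VC class of rules $\pi(x,z)$ with the bound $C\rho(\sqrt{V/n}+T/n)$. The only change in the proof is that the variation of $m$ around the cycle is at most $2T$ rather than $2$.

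### 4.2 Budget Constraints

A fixed cost $\lambda$ per treated person only replaces $\tau$ with $\tau-\lambda$. Charging for the subsidy itself is different. Following Liu (2022), let
$$B(\pi)=E[\pi(Z)(Z-\alpha(Z))D(\alpha(Z))]$$
be the outlay on those who take up treatment.

**Theorem 6.** *Suppose that Assumptions 1–3 hold and that welfare is $W-\lambda B$ for some $\lambda>0$. Then, for every scheme and every $k\ge0$:*

1. *the number of cutoffs of the optimal rule is unbounded over $\mathcal M_k$;*
2. *every class of VC dimension at most $V\ge1$ has worst-case approximation error at least $c/V$;*
3. *the minimax regret is of order $n^{-1/3}$.*

*The constants may also depend on $\lambda$. The lower bounds hold with the known constant MTE $\tau\equiv1/4$.*

The first conclusion extends to hard constraints. If $\pi^*$ maximizes $W-\lambda B$ and $\kappa=B(\pi^*)$, then every maximizer of $W$ subject to $B\le\kappa$ also maximizes $W-\lambda B$.

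## 5. An Illustration

Complicated optimal rules do not require irregular demand. Consider
$$\tau(u)=(u-\tfrac14)(u-\tfrac34),\qquad p_0(z)=\tfrac12(1+\cos\pi z),\qquad \alpha(z)=(z-\tfrac23)_+,$$
where $\pi$ inside a trigonometric function is the constant. Willingness to pay has the concave density $\frac\pi2\sin\pi z$. By the triple-angle formula,
$$m(z)=\text{constant}+\frac{\cos3\pi z}{96}.$$
The period of $m$ equals the subsidy, so $\Delta$ vanishes on $[2/3,1]$.

**Proposition 1.** *Keep this MTE and this scheme.*

1. *Let $g$ be any smooth function that vanishes outside $[0.7,0.9]$. For small $\epsilon>0$, the demand curve $p=p_0-\epsilon g$ has a strictly concave density $-p'$, and $\Delta$ has the same sign as $g$ throughout $[2/3,1]$.*
2. *For every integer $\nu\ge3$, the minimax regret over any $C^\nu$ neighborhood of $p_0$ is at least a constant times $n^{-\nu/(2\nu+1)}$.*

Neither log-concavity of willingness to pay nor any finite degree of smoothness restores simple optimal rules or the root-$n$ rate. A full waiver needs at most two cutoffs in all of these models.

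## 6. Conclusion

Whether a simple MTE yields a simple encouragement rule depends on the form of the subsidy. The $2\times2$ minors of the complier kernel decide the matter, and they can be checked before any data are collected.

These are worst-case results over nonparametric demand. They do not imply that simple rules perform poorly in a given application, and a parametric demand model can restore a finite bound. Minimax rates with continuous covariates are not addressed here.

## Appendix A. Proofs

Let $z_*=\inf\{z:\Pr(\alpha(z)<z)>0\}$. By Assumption 2, $z_*<1$, $\alpha(z)=z$ on $[0,z_*]$ almost surely, and $\Pr(\alpha(z)<z)>0$ for all $z>z_*$.

For $\theta\ge0$, define
$$w(z)=1-\theta(z-\alpha(z)),\qquad \mathcal A_\theta G(z)=G(z)-E[w(z)G(\alpha(z))].$$
Only Theorem 6 uses $\theta>0$. Write $\mathcal A=\mathcal A_0$. Then $\Delta=\mathcal AG$ for $G=m(0)-m$, and $\mathcal AG(z)=\int H(z,t)G'(t)\,dt$ for Lipschitz $G$.

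Call an interval $I=[z_0,z_1]$ with $z_*<z_0<z_1\le1$ *short* if
$$q\equiv\Pr(\alpha(z_1)\le z_0)>0.$$
Since $\alpha(z_1)\le\alpha(z_0)+z_1-z_0$, every $z_0\in(z_*,1)$ is the left endpoint of a short interval. Lowering $z_1$ does not decrease $q$.

Suppose $I$ is short and $w\ge0$ on $I$. Let $\eta$ vanish on $[0,z_0]$ and satisfy $|\eta|\le h$. For $z\in I$, we have $\eta(\alpha(z))=0$ with probability at least $q$, so
$$\eta(z)=\pm h\quad\Longrightarrow\quad\pm\mathcal A_\theta\eta(z)\ge qh.\tag{A.1}$$

All perturbations below, except in Proposition 1, use the trapezoid $\psi(y)=\max\{0,\min\{y,1-y,1/4\}\}$.

In the lower bounds, $|\tau|\le1/4$. Given $U$, the outcomes $Y(0)$ and $Y(1)$ are Bernoulli with means $1/2$ and $1/2+\tau(U)$. The four probabilities of $(Y,D)$ given $Z=z$ are then
$$\frac{1-p(z)}2,\qquad\frac{1-p(z)}2,\qquad\frac{p(z)}2\pm\int_0^{p(z)}\tau.\tag{A.2}$$
Each is at least $\min\{p(z),1-p(z)\}/4$. If $p(z)$ is bounded away from 0 and 1, changing these probabilities by $O(\gamma)$ gives a $\chi^2$ divergence, and hence a Kullback–Leibler (KL) divergence, of $O(\gamma^2)$.

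A *hypercube of size $K$ and gap $\gamma$* is a family of models indexed by $\sigma\in\{-1,1\}^K$, with disjoint intervals $I_1<\dots<I_K$ and sets $C_j\subset I_j$, such that:

- **(H1)** $\mathrm{Leb}(C_j)\ge c/K$, and $\sigma_j\Delta_\sigma\ge c\gamma$ on $C_j$.
- **(H2)** Flipping $\sigma_j$ changes the law of $(Y,D)$ given $Z=z$ only for $z\in I_j$, and there by a KL divergence of at most $\gamma^2/c$.

In every application, $c>0$ does not depend on $K$ or $\gamma$. The following two lemmas are proved in Appendix C.

**Lemma A.1.** *For a hypercube, there is $c'>0$, depending only on $c$ and $c_P$, such that:*

1. *some $\sigma$ has $S(\Delta_\sigma)\ge K-1$;*
2. *if $K=64V$, every class of VC dimension at most $V$ has $\max_\sigma\inf_{\pi\in\Pi}R_\sigma(\pi)\ge c'\gamma$;*
3. *if $n\gamma^2\le K$, every statistical rule has $\max_\sigma E_\sigma[R_\sigma(\hat\pi)]\ge c'\gamma$.*

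**Lemma A.2** (Balancing). *Let $I=[z_0,z_1]$ be short, with $w\ge0$ on $I$. Let $\phi$ be $L$-Lipschitz on $I$ with $\phi(z_0)=0$ and $\phi(z_1)=-3b<0$. Put $\Lambda=L/q$. For every $K\ge1$, there exist*

- *disjoint intervals $I_1<\dots<I_K$ in $I$,*
- *sets $C_j\subset I_j$ of measure $b/(2\Lambda K)$, and*
- *continuous nondecreasing functions $M_\sigma:[0,1]\to[0,\Lambda(z_1-z_0)]$ that vanish on $[0,z_0]$,*

*with the following properties:*

1. *$\sigma_j(\phi+\mathcal A_\theta M_\sigma)\ge qb/(8K)$ on $C_j$.*
2. *$M_\sigma\ge b$ on $I_j$, and flipping $\sigma_j$ changes $M_\sigma$ only on $I_j$, by at most $b/(2K)$.*

### Proof of Theorem 1

*Step 1: The finite upper bounds.* For $k=0$, use (1) and $H\ge0$.

Next suppose all minors are nonnegative and $S(\tau)=1$. After a change of sign, $\tau\ge0$ below some $u_0$ and $\tau\le0$ above it. Split (1) at $u_0$ to write $\Delta=\Delta_1-\Delta_2$ with $\Delta_1,\Delta_2\ge0$.

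Expression (2) is nonnegative for all $t\le t'$ and $z<z'$, because $H(z,t')=0$ when $t'\ge z$. Apply this with $t=v(u')$ and $t'=v(u)$ for $u<u_0<u'$, and integrate against $|\tau(u)\tau(u')|$. This gives
$$\Delta_2(z)\Delta_1(z')\ge\Delta_1(z)\Delta_2(z').$$
The inequality rules out $\Delta(z)>0>\Delta(z')$, so $S(\Delta)\le1$.

Now suppose the scheme is cap-like. Fix $\underline z>z_*$ and choose $\ell>0$ with $\Pr(\underline z-\alpha(\underline z)\ge2\ell)>0$. If $\underline z\le z<z'\le z+\ell$, then $H(z,z-\ell)$ and $H(z',z-\ell)$ are both positive, since the subsidy is nondecreasing. The vanishing minors then make $H(z,\cdot)$ a positive multiple of $H(z',\cdot)$ on $[0,z)$. Finitely many such steps reach $z'=1$.

Hence, for every $z>z_*$, there is $r(z)>0$ with $H(z,t)=r(z)H(1,t)$ for $t<z$. By (1),
$$\Delta(z)=r(z)\Psi(z),\qquad\Psi(z)=\int_{p(z)}^{p(0)}\tau(u)H(1,v(u))\,du,$$
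while $\Delta=0$ on $[0,z_*]$. Suppose $\Delta$ alternates in sign at $j+1$ points. Since $\Psi(0)=0$, the increments of $\Psi$ over $j+1$ consecutive intervals also alternate. Thus $S(\tau)\ge j$.

*Step 2: $N(k)\ge k$ for every scheme.* Let $G$ be continuous and piecewise linear, with $G(0)=0$ and $|G'|\le1/8$. Set
$$p(z)=\tfrac34-\tfrac z2,\qquad\tau(p(z))=2G'(z),\qquad\tau=0\ \text{ outside }[\tfrac14,\tfrac34].\tag{A.3}$$
Then $m(0)-m=G$. Take a short interval and a small $h>0$. Let $G$ vanish on $[0,z_0]$, interpolate the values $h,-h,h,\dots$ at $k+1$ points of $(z_0,z_1]$, and stay constant afterward. Then $S(\tau)=k$, and (A.1) gives $S(\Delta)\ge k$.

*Step 3: A nonzero minor supplies the function $\phi$ in Lemma A.2.* Suppose (2) is nonzero at $(t,t',z,z')$, with sign $\varsigma$. Choose $e>0$ with $t+e<t'$ and $t'+e<z$. Let $F_1$ and $F_2$ be the uniform distribution functions on $[t,t+e]$ and $[t',t'+e]$, and put $h_i=\mathcal AF_i$. Both $H(z,\cdot)$ and $H(z',\cdot)$ are right-continuous on $[0,z)$. So, for small $e$,
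$$d=h_1(z)h_2(z')-h_2(z)h_1(z')$$
has sign $\varsigma$.

Monotonicity of $\alpha$ gives $0\le h_i(z')\le h_i(z)$. Since $d\ne0$, both $c_1=h_2(z)$ and $c_2=h_1(z)$ are positive. In particular, $z>z_*$. Define
$$G_0=\varsigma(c_1F_1-c_2F_2),\qquad\phi=\mathcal AG_0.$$
Then $\phi$ is Lipschitz, $\phi(z)=0$, and $\phi(z')=-|d|$. Let $z_0$ be the last zero of $\phi$ in $[z,z']$, and choose $z_1\le z'$ such that $[z_0,z_1]$ is short. Then $\phi(z_1)<0$. Apply Lemma A.2 with $\theta=0$ and set $G_\sigma=G_0+M_\sigma$.

*Step 4: Realization with a fixed polynomial MTE.* There are two cases.

- If $\varsigma=-1$, then $G_\sigma$ falls from $0$ to $-c_1$ and is nondecreasing afterward. Put $\Phi(y)=y^2-c_1$.
- If $\varsigma=1$, then $G_\sigma$ rises from $0$ to $c_1$, falls to $c_1-c_2$, and is nondecreasing afterward. Put $\Phi(y)=c_1+c_2(2y^3-3y^2)$.

In each case, the critical values of $\Phi$ are the turning values of $G_\sigma$, in the same order. Inverting $\Phi$ on its successive monotone branches gives a continuous nondecreasing function $y_\sigma$ with $\Phi(y_\sigma)=G_\sigma$. Moreover, $|y_\sigma|\le\bar y$ for a constant $\bar y$ that does not depend on $K$ or $\sigma$. Set
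$$p_\sigma=\frac12-\frac{y_\sigma}{4\bar y},\qquad\tau(u)=c_3\,\Phi'\big(4\bar y(\tfrac12-u)\big),$$
with $c_3>0$ small enough that $|\tau|\le1/4$ on $[0,1]$. Then $p_\sigma$ is a demand curve with values in $[1/4,3/4]$. The MTE is linear if $\varsigma=-1$ and quadratic if $\varsigma=1$, and it does not depend on $K$ or $\sigma$.

A change of variables gives $m_\sigma(0)-m_\sigma=c_3G_\sigma/(4\bar y)$, so
$$\Delta_\sigma=\frac{c_3}{4\bar y}(\phi+\mathcal AM_\sigma).$$
Thus (H1) holds with $\gamma=1/K$.

On $I_j$, the function $G_\sigma$ exceeds the last critical value of $\Phi$ by at least $b$, and the last inverse branch is Lipschitz on that range. Flipping $\sigma_j$ therefore changes $p_\sigma$ only on $I_j$, and by $O(1/K)$. By (A.2), (H2) holds.

This gives a hypercube of gap $1/K$ for every $K$. Lemma A.1(1) yields the infinite entries. ∎

### Proof of Theorem 2

Put $\mu(u)=\int_0^u\tau$ and $k=S(\tau)$. The sign changes divide $[0,1]$ into regions $0,\dots,k$, on each of which $\mu$ is strictly monotone. Let $a_i>0$ be the integral of $|\tau|$ over region $i$.

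Under either hypothesis, some $i$ satisfies $a_{i-1}+a_{i+1}>a_i$. For $k=2$, this is the condition on $\int_0^1\tau$. For $k\ge3$, take $i=1$ if $a_1\le a_2$, and $i=2$ otherwise.

On regions $i-1$ and $i+1$, the function $\mu$ moves in the same direction, and the inequality says that its two ranges overlap in a nondegenerate interval. Hence there are a nondegenerate compact interval $Q$ in region $i+1$ and a continuous increasing map $\iota$ from $Q$ into region $i-1$ with $\mu\circ\iota=\mu$.

By (B.1) below, there are $z<z'$ with $\alpha(z)<\alpha(z')<z$. Let $\chi$ be an increasing homeomorphism of $Q$ such that $\chi(u)-u$ changes sign infinitely often. Let $p$ map $[\alpha(z),\alpha(z')]$ linearly and decreasingly onto $Q$, and put $p=\iota\circ\chi\circ p\circ\alpha$ on $[z,z']$. These two pieces extend to a continuous nonincreasing function on $[0,1]$.

For $x\in[z,z']$, we have $\Delta(x)=\mu(u)-\mu(\chi(u))$ with $u=p(\alpha(x))$, and $u$ traverses $Q$ monotonically. Thus $S(\Delta)=\infty$.

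For the remaining cases, Theorem 1 covers $k\le1$. It is left to treat, after a change of sign, an MTE that is nonpositive on $[u_1,u_2]$, is nonnegative elsewhere, and has $\int_0^1\tau\le0$.

Here $\Delta(z)$ is the integral of $\tau$ over the window $[l,r]=[p(z),p(\alpha(z))]$. Suppose $\Delta(z)>0$. A window containing $[u_1,u_2]$ has integral at most $\int_0^1\tau\le0$, so either $l>u_1$ or $r<u_2$.

If $l>u_1$, then $r>u_2$. At any lower price, the window $[l',r']$ has $l'\ge l$ and $r'\ge r$. If $l'\ge u_2$, its integral is nonnegative. Otherwise its integral is $\Delta(z)-\int_l^{l'}\tau+\int_r^{r'}\tau>0$. Symmetrically, if $r<u_2$, then $\Delta\ge0$ at every higher price.

So $\Delta$ never shows the sign pattern $(-,+,-)$, and $S(\Delta)\le2$. ∎

### Proof of Theorem 3

Since $\alpha$ is monotone, $m\circ\alpha$ has total variation at most one. Thus $\Delta$ is continuous with total variation at most two. Divide $[0,1]$ into $J+1$ intervals, each carrying variation at most $2/(J+1)$. On each interval, follow the sign of $\Delta$ at one point. Wherever this decision is wrong, $|\Delta|\le2/(J+1)$.

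For the lower bound, apply Lemma A.1(2) to the hypercube in Step 4 of the proof of Theorem 1, with $K=64V$. ∎

### Proof of Theorem 4

I use the following consequence of sub-Gaussian chaining and the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Let $e_j\in[-1,1]$ be independent with mean zero. Suppose $a_j(0)=0$ and, for some probability measure $Q$,
$$\sum_j(a_j(\pi)-a_j(\pi'))^2\le A^2\|\pi-\pi'\|_{L^2(Q)}^2\qquad\text{for }\pi,\pi'\in\Pi\cup\{0\}.$$
Then
$$E\sup_{\pi\in\Pi}\Big|\sum_je_ja_j(\pi)\Big|\le CA\sqrt V.\tag{A.4}$$

The regret within $\Pi$ is at most $2\sup_\Pi|\hat W-W|$. With $e_j=Y_j-m(Z_j)$, write
$$Y_{j(i)}-Y_i=\{m(\tilde Z_i)-Y_i\}+\{m(Z_{j(i)})-m(\tilde Z_i)\}+e_{j(i)}.$$

*First term.* The variables $\pi(Z_i)\{m(\tilde Z_i)-Y_i\}$ are i.i.d., bounded by one, and have mean $W(\pi)$. Symmetrization and (A.4) bound the expected uniform deviation of their average by $C\sqrt{V/s}$.

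*Second term.* Call $(\tilde Z_i,\zeta_i)$ a query. The queries are i.i.d. and independent of the second half-sample. Their law is at most $\rho$ times $P\otimes\mathrm{Unif}$.

If a query had law $P\otimes\mathrm{Unif}$, it would be exchangeable with the $s$ candidate matches. Around the cycle formed by these $s+1$ points, the absolute increments of $m$ sum to at most two. Consequently,
$$E|m(Z_{j(i)})-m(\tilde Z_i)|\le\frac{2\rho}{s+1}.$$

*Third term.* Two queries share a match only if they are neighbors in the cycle formed by them and the $s$ candidates. The same comparison gives $\Pr(j(1)=j(2))\le2\rho^2/(s+1)$. The match counts $n_j=\#\{i:j(i)=j\}$ therefore satisfy $E\sum_jn_j^2\le3\rho^2s$, since $\rho\ge1$.

Condition on all prices, lotteries, and tie-breakers, and put $a_j(\pi)=\sum_{i:j(i)=j}\pi(Z_i)$. By the Cauchy–Schwarz inequality,
$$\sum_j(a_j(\pi)-a_j(\pi'))^2\le\sum_{i\le s}n_{j(i)}(\pi(Z_i)-\pi'(Z_i))^2.$$
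Thus (A.4) applies with $A^2=\sum_jn_j^2$ and $Q=A^{-2}\sum_in_{j(i)}\delta_{Z_i}$. By Jensen's inequality, the third term contributes at most $C\rho\sqrt{V/s}$.

Adding the three bounds proves the theorem. ∎

### Proof of Theorem 5

If $J=N(k)$, then $\Pi_J$ contains an optimal rule. Otherwise, Theorem 3 bounds its approximation error by $2n^{-1/3}$. Theorem 4 gives the upper bound in both cases.

If $N(k)=\infty$, apply Lemma A.1(3) to the hypercube in Step 4 of the proof of Theorem 1, with $K=\lceil n^{1/3}\rceil$.

If $N(k)=k\ge1$, take a short interval of length $\ell$ and set
$$K=\min\{\lfloor(k+1)/2\rfloor,\lfloor n^{1/3}\rfloor\},\qquad\gamma=\sqrt{K/n}\le1/K.$$
Use (A.3) with
$$G_\sigma(z)=\frac{\ell\gamma}8\sum_{j=1}^K\sigma_j\,\psi\Big(\frac{K(z-z_0)}\ell-j+1\Big).$$
Then $|G_\sigma'|\le1/8$ and $S(\tau_\sigma)\le2K-1\le k$. By (A.1), (H1) holds on the plateaus of the trapezoids. Since $\int_0^{p(z)}\tau_\sigma=-G_\sigma(z)$, (A.2) gives (H2). Lemma A.1(3) yields the bound $c'\sqrt{K/n}$, which has the required order.

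If $k=0$, keep the same $p$ and take $\tau\equiv\pm1/(4\sqrt n)$. Then $\Delta(z)=\pm E[z-\alpha(z)]/(8\sqrt n)$. This is a hypercube of size one and gap $n^{-1/2}$, with $I_1=[0,1]$ and $C_1$ any short interval. Lemma A.1(3) applies again. ∎

### Proof of Theorem 6

Net welfare is $E[\pi(Z)\Delta^\lambda(Z)]$, where
$$\Delta^\lambda(z)=\Delta(z)-\lambda E[(z-\alpha(z))p(\alpha(z))].$$

*Upper bound.* The function $\Delta^\lambda$ is continuous with total variation at most $2+2\lambda$, so $\Pi_J$ has approximation error at most $(2+2\lambda)/(J+1)$. Estimate $B(\pi)$ by $s^{-1}\sum_{i\le s}\pi(Z_i)(Z_i-\tilde Z_i)D_{j(i)}$. The proof of Theorem 4 applies to this estimator with $(D,p)$ in place of $(Y,m)$, because the extra factors lie in $[0,1]$. Taking $J=\lfloor n^{1/3}\rfloor$ gives regret $O(n^{-1/3})$.

*Lower bounds.* Let $\tau\equiv1/4$ and $\theta=4\lambda$, so that $\Delta^\lambda=-\frac14\mathcal A_\theta p$. Choose a short interval $I$ with $\theta(z_1-z_*)\le1/2$. On $I$ we have $\alpha(z)\ge z_*$, and hence $w\in[1/2,1]$. Define
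$$A_0=z_0-\alpha(z_0),\qquad\beta=\frac{\theta E[A_0]}{E[A_0(1-\theta A_0)]}\in[\theta,2\theta],\qquad f(t)=1+\beta\big(z_0-\max\{t,z_*\}\big)_+.$$
Then $f$ is nonincreasing with values in $[1,2]$. On $I$, the Lipschitz function $\phi=-\mathcal A_\theta f$ equals
$$\phi(z)=E[w(z)f(\alpha(z))]-1.$$
The choice of $\beta$ gives $\phi(z_0)=0$.

Both $w(z)$ and $f(\alpha(z))$ are positive and nonincreasing. Between $z_0$ and any larger $z\in I$, either the subsidy or the net price strictly increases. On the event $\{\alpha(z_1)\le z_0\}$, one of the two factors therefore strictly decreases. Hence $\phi<0$ on $(z_0,z_1]$.

Lower $z_1$ until $\Lambda(z_1-z_0)\le1/3$, apply Lemma A.2, and set $p_\sigma=\frac38(f-M_\sigma)$. This is a demand curve with values in $[1/4,3/4]$, and
$$\Delta^\lambda_\sigma=\tfrac3{32}(\phi+\mathcal A_\theta M_\sigma).$$
These models form a hypercube of gap $1/K$ for every $K$, with $\Delta^\lambda$ in place of $\Delta$. All three lower bounds follow from Lemma A.1. ∎

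### Proof of Proposition 1

On $[0.7,0.9]$, the density $-p_0'$ is bounded away from zero, and its second derivative is negative and bounded away from zero. Monotonicity of $p$ and strict concavity of $-p'$ therefore survive perturbations there that are small in $C^3$. For small $\epsilon$, $p$ stays in $[0.02,0.22]$ on this interval, and $\tau$ is bounded below by a positive constant on $[0.02,0.22]$.

For $z\ge2/3$, the net price lies in $[0,1/3]$, where $p=p_0$. Periodicity of the unperturbed $m$ gives
$$\Delta(z)=\int_{p_0(z)-\epsilon g(z)}^{p_0(z)}\tau(u)\,du,$$
which proves part 1.

For part 2, let $\psi_0\ge0$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. The functions
$$g_\sigma(z)=K^{-\nu}\sum_{j=1}^K\sigma_j\,\psi_0\big(5K(z-0.7)-j+1\big)$$
are uniformly bounded in $C^\nu$, so a single small $\epsilon$ works for all $K$ and $\sigma$. By the preceding formula for $\Delta$ and (A.2), they generate a hypercube of gap $K^{-\nu}$. Apply Lemma A.1(3) with $K=\lceil n^{1/(2\nu+1)}\rceil$. ∎

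## Appendix B. Verification of the Examples

**Example 1.** If $H(z,t')H(z',t)=1$, then $\alpha(z)\le\alpha(z')\le t$, so all four entries in (2) equal one. Hence no minor is negative. For a cap, $H(z,t)=1\{c\le t\}$ whenever $t<z$, so all minors vanish.

If $\alpha$ is not a cap, there is $\underline z>z_*$ with $\alpha(\underline z)<\alpha(1)$. Divide $[\underline z,1]$ into pieces shorter than $\underline z-\alpha(\underline z)$. The net price increases on some piece $[z,z']$, and the subsidy at $z'$ exceeds $z'-z$. Therefore
$$\alpha(z)<\alpha(z')<z<z'.\tag{B.1}$$
The minor at $t=\alpha(z)$ and $t'=\alpha(z')$ equals one.

**Example 2.** Here $H(z,t)=\bar F(z-t)$ for $0\le t<z$. The minors are
$$\bar F(s+x)\bar F(s+y)-\bar F(s)\bar F(s+x+y),\qquad s,x,y>0,\quad s+x+y\le1.$$
Log-concavity makes them nonnegative. Conversely, taking $x=y$ gives midpoint log-concavity, which implies log-concavity for a monotone function.

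The minors vanish if $\bar F(s)=be^{-\beta s}$. Conversely, if they vanish, then $\bar F(s+x)^2=\bar F(s)\bar F(s+2x)$. Positivity near zero then propagates to all of $(0,1]$. Since $\log\bar F$ is monotone and midpoint affine, it is affine.

## Appendix C. Proofs of Auxiliary Lemmas

### Proof of Lemma A.1

For part 1, take alternating signs.

For the other parts, draw $T_j$ independently and uniformly from $C_j$, and put $s_j(\pi)=2\pi(T_j)-1$. By (H1),
$$R_\sigma(\pi)\ge\frac{c_Pc^2\gamma}K\,E_T\sum_{j=1}^K1\{s_j(\pi)\ne\sigma_j\}.\tag{C.1}$$
Let $\sigma$ be uniform on $\{-1,1\}^K$.

For part 2, choose any $\pi_\sigma\in\Pi$ for each $\sigma$. Given the $T_j$, Sauer's lemma allows at most $(eK/V)^V$ distinct vectors $s(\pi)$. The maximal inequality for finitely many Rademacher sums gives, for $K=64V$,
$$E_\sigma\sum_j\sigma_js_j(\pi_\sigma)\le\sqrt{2KV\log(eK/V)}\le K/2.$$
The average number of disagreements in (C.1) is therefore at least $K/4$.

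For part 3, at least $K/2$ indices satisfy $P(I_j)\le2/K$. For each such index, (H2) bounds the KL divergence between the two sample distributions that differ only in $\sigma_j$ by $2n\gamma^2/(cK)\le2/c$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence $\Pr(s_j(\hat\pi)\ne\sigma_j)\ge\frac14e^{-2/c}$. Summing in (C.1), as in Assouad's method, completes the proof. ∎

### Proof of Lemma A.2

Put $\epsilon=b/K$ and $\delta=q\epsilon/8\le b$. The first step is a discrete form of Skorokhod's (1961) reflection construction.

*Step 1: Holding the gain near zero.* Let $M$ be any Lipschitz function that vanishes on $[0,z_0]$ and has slopes in $[0,\Lambda]$. Then $\Gamma=\phi+\mathcal A_\theta M$ is Lipschitz on $I$ with constant $L'=L+(2+\theta)\Lambda$. Also, $\Gamma(z)$ depends on $M$ only through its values on $[0,z]$.

Divide $I$ into finitely many cells of length at most $\delta/L'$, and define $M$ from left to right. If $\Gamma\le0$ at the left endpoint of a cell, give $M$ slope $\Lambda$ there and call the cell *rising*. Otherwise give it slope zero. Keep $M$ constant after $z_1$.

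Take $z<z'$ in a rising cell. Since $w\in[0,1]$ is nonincreasing, $M\ge0$, and $\alpha$ is nondecreasing and 1-Lipschitz,
$$w(z')M(\alpha(z'))-w(z)M(\alpha(z))\le\Lambda(z'-z)\,1\{\alpha(z_1)>z_0\}.$$
It follows that
$$\Gamma(z')-\Gamma(z)\ge\{-L+\Lambda-(1-q)\Lambda\}(z'-z)=0.$$

So $\Gamma$ is nondecreasing on rising cells. On any other cell it starts above zero and stays above $-\delta$. Since $\Gamma(z_0)=0$, induction gives $\Gamma\ge-\delta$ on $I$. A rising cell starts at or below zero, so
$$|\Gamma|\le\delta\quad\text{on rising cells}.\tag{C.2}$$
Finally,
$$M(z_1)\ge\mathcal A_\theta M(z_1)=\Gamma(z_1)+3b\ge2b.$$

*Step 2: Perturbing the balance.* Define
$$x_j(z)=\frac{M(z)-b}\epsilon-j+1,\qquad M_\sigma=M+\epsilon\sum_{j=1}^K\sigma_j\psi(x_j).$$
Let $I_j=\{0<x_j<1\}$, and let $C_j$ consist of the points in rising cells at which $1/4\le x_j\le3/4$. Since $M$ traverses $[b,2b]$ and moves only at speed $\Lambda$, the $I_j$ are ordered disjoint subintervals of $I$, and $\mathrm{Leb}(C_j)=\epsilon/(2\Lambda)$.

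Because $\psi$ is 1-Lipschitz, $M_\sigma$ is a continuous nondecreasing transformation of $M$. This transformation maps each interval $[b+(j-1)\epsilon,\,b+j\epsilon]$ onto itself and is the identity elsewhere. This proves the range bound and property 2.

The function $\eta=M_\sigma-M$ vanishes on $[0,z_0]$, satisfies $|\eta|\le\epsilon/4$, and equals $\sigma_j\epsilon/4$ on $C_j$. By (A.1) and (C.2), on $C_j$,
$$\sigma_j(\phi+\mathcal A_\theta M_\sigma)=\sigma_j\Gamma+\sigma_j\mathcal A_\theta\eta\ge-\delta+\frac{q\epsilon}4=\frac{qb}{8K}.$$
This is property 1. ∎
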